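\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The sharp greedy exponent for elliptic problems]{The Sharp Exponent of Greedy Dictionary Optimization for Non-linear Elliptic Variational Problems}
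\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines the worst-case convergence exponent of the greedy algorithm that minimizes an energy by adding the best element of a dictionary at each step. The energy is strongly convex, its derivative is Lipschitz on bounded sets, and its condition number near the minimizer, in the best Hilbert norm, is at most $\kappa$. The dictionary is arbitrary. For minimizers in the variation space of the dictionary, the energy error is $O(m^{-\beta})$ for every $\beta<\beta(\kappa)$, and this can fail for every $\beta>\beta(\kappa)$. We characterize $\beta(\kappa)$, for all $\kappa\ge1$, by a linear extremal problem for positive definite functions. We have no closed formula for it in general, but for $\kappa\ge4$ it lies within $1/(7\kappa^2)$ of $(1+\sqrt\kappa)/(1+\sqrt\kappa+4\kappa)$. If the energy is also of class $\mathcal C^2$, the sharp exponent is $0.365\ldots$, as for matching pursuit. For minimizers in the interpolation space of order $\varrho\in(0,1)$, the sharp exponent is $\min\{\varrho,\beta(\kappa)\}$.
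\end{abstract}

\maketitle

\section{Introduction}\label{sec0}

Several numerical methods build the solution of a variational problem one term at a time, without revising the terms already computed. Examples are the progressive Proper Generalized Decomposition for partial differential equations \cite{CEL,FN}, boosting in statistics \cite{BRZ} and matching pursuit in signal processing. Bern\'a and Falc\'o \cite{BF} proposed a common framework for methods of this kind. It concerns the problem
\begin{equation}\label{main}
\min_{u\in\X}\E(u),
\end{equation}
where $\X$ is a reflexive Banach space and $\E$ is an elliptic functional whose derivative is Lipschitz on bounded sets.

Two model problems on $\X=H^1_0(\Omega)$, with $\Omega\subset\R^d$ bounded and $\varphi\in\X^*$, are
\begin{equation}\label{models}
\int_\Omega A(\nabla u)-\ip{\varphi}{u}
\qquad\text{and}\qquad
\int_\Omega\Big(\frac12|\nabla u|^2+\frac14u^4\Big)-\ip{\varphi}{u}.
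\end{equation}
In the first one $\alpha I\le A''\le LI$ with $\alpha>0$, and in the second one $d\le4$.

Given a dictionary $\D\subset\X$, which is a union of lines through the origin, the solution $u^*$ of \eqref{main} is approximated as follows:
\begin{enumerate}
\item start from $u_0=0$;
\item for $m\ge1$, let $u_m$ be a minimizer of $\E$ on $u_{m-1}+\D$.
\end{enumerate}
The main result of \cite{BF} asserts that $u_m\to u^*$ and $\E(u_m)-\E(u^*)=O(m^{-1})$ for every weakly closed $\D$ with dense span. Related convergence theorems are in \cite{BRZ,CEL,FN}. The rate, however, does not hold in this generality (see Remark~\ref{rem:false}). Berasategui, Bern\'a and Falc\'o \cite{BBF} obtain rates when the unit vectors of $\D$ form a norming set. The order $m^{-1}$ is available, for $u^*$ in the variation space of $\D$, if earlier terms are rescaled or recomputed \cite{T1,GP,LZ}. Expansions with other rules for the coefficients are studied in \cite{T2}.

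For the algorithm above and an arbitrary dictionary, the sharp exponent is known when $\E(u)=\frac12\|u-u^*\|^2$ on a Hilbert space and $u^*$ is in the variation space. DeVore and Temlyakov \cite{DT} proved that the energy error is $O(m^{-1/3})$. Konyagin and Temlyakov \cite{KT} raised the exponent to $11/31$, and Sil'nichenko \cite{Sil} to $0.365\ldots$. Klusowski and Siegel \cite{KS}, refining constructions of Livshits and Temlyakov \cite{LT,Liv2}, showed that this last value is optimal. Interpolation classes were considered in \cite{Liv1}.

We determine the sharp exponent for the non-linear energies of \cite{BF}. It depends on the condition number $\kappa$ of $\E$ at $u^*$ (Definition~\ref{def:kappa}) and on the regularity $\varrho\in(0,1]$ of $u^*$ with respect to $\D$ (Definition~\ref{def:reg}). Elements of the variation space have regularity $1$. The work has three parts.
\begin{enumerate}
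\item[(S1)] We define a continuous function $\beta(\kappa)$, $\kappa\ge1$, by an extremal problem in which neither a dictionary nor an algorithm appears. We prove that
\[
0<\beta(\kappa)-\frac{1+\sqrt\kappa}{1+\sqrt\kappa+4\kappa}\le\frac1{7\kappa^2}\qquad\text{for }\kappa\ge4 .
\]
\item[(S2)] We prove that $\E(u_m)-\E(u^*)=O(m^{-\beta})$ for all $\beta<\min\{\varrho,\beta(\kappa)\}$. In particular, up to an arbitrarily small loss in the exponent, Sil'nichenko's rate holds for every $\mathcal C^2$ energy in our class, such as the second one in \eqref{models}.
\item[(S3)] We prove that no exponent above $\min\{\varrho,\beta(\kappa)\}$ is valid for all dictionaries and all energies of condition number at most $\kappa$. The bound $\beta(\kappa)$ applies even when $u^*$ is a sum of two elements of $\D$.
\end{enumerate}
For (S2) we average a slowly convergent greedy sequence over its scales and obtain a self-similar curve. For (S3) we turn such a curve back into a greedy sequence. The description of smooth convex functions by inequalities that are linear in inner products is borrowed from performance estimation \cite{THG}. Pokutta and Stellato \cite{PS} have recently characterized the geometric rate of Nesterov's method by a linear extremal problem, in a similar spirit.

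Section~\ref{sec1} fixes the assumptions and collects preliminary facts. Section~\ref{sec2} introduces the extremal problem, gives two examples and settles (S1). Section~\ref{sec3} contains (S2) and (S3). Section~\ref{sec4} discusses what remains open, and Appendix~\ref{app} proves two technical propositions.

\section{Preliminary definitions and results}\label{sec1}

All spaces are real. Let $\X$ be a reflexive Banach space with unit sphere $S_\X$. We write $\ip{\cdot}{\cdot}$ for duality pairings and for inner products. The functional $\E:\X\to\R$ is Fr\'echet differentiable and satisfies:
\begin{itemize}
\item[(A)] $\E'$ is Lipschitz continuous on bounded sets;
\item[(B)] for some $\alpha>0$, $\ip{\E'(u)-\E'(v)}{u-v}\ge\alpha\|u-v\|^2$ for all $u,v\in\X$.
\end{itemize}
Condition (A) is the form in which local Lipschitz continuity is used in \cite{BF}. That paper allows an exponent $1<s\le2$ in (B), but (A) forces $s=2$, as one sees by letting $v\to u$ (cf.\ \cite[Lemma 2.5]{BBF}). Under (A)--(B), $\E$ is convex with bounded sublevel sets, it has a unique minimizer $u^*$, and $\E(u)-\E(u^*)\ge\frac\alpha2\|u-u^*\|^2$. On each bounded set there is $L$ such that
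\begin{equation}\label{twosided}
\alpha\|u-v\|^2\le\ip{\E'(u)-\E'(v)}{u-v}\le L\|u-v\|^2 .
\end{equation}
The following consequence is classical.

\begin{lem}\label{hilbert}
Under (A)--(B), the space $\X$ has an equivalent Hilbert norm.
\end{lem}

\begin{proof}
Let \eqref{twosided} hold on the open unit ball and let $Y$ be a finite-dimensional subspace. By Rademacher's theorem, $(\E|_Y)'$ is differentiable at some point of that ball. This gives a quadratic form with $\alpha\|h\|^2\le Q_Y(h)\le L\|h\|^2$ on $Y$. A pointwise cluster point of the net $(Q_Y)$ obeys the same bounds and the parallelogram law on $\X$.
\end{proof}

The greedy algorithm does not involve the norm, so we may choose the most favourable one.

\begin{defn}\label{def:kappa}
The condition number $\kappa(\E)\in[1,\infty)$ is the infimum of the ratios $L/\alpha$ such that \eqref{twosided} holds in some neighbourhood of $u^*$ for some equivalent Hilbert norm.
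\end{defn}

\begin{remark}\label{rem:C2}
The first energy in \eqref{models} has $\kappa(\E)\le L/\alpha$. If $\E$ satisfies (A)--(B) and is $\mathcal C^2$ near $u^*$, then $\kappa(\E)=1$, as the norm $\ip{\E''(u^*)h}{h}^{1/2}$ shows.
\end{remark}

A \emph{cone} will be a set $\D\neq\{0\}$ which is a non-empty union of lines through the origin. Following \cite{BF,BBF}, a weakly sequentially closed cone is a \emph{radial dictionary}, and it is \emph{universal} if its span is dense. The variation norm of $v\in\X$ is
\[
\|v\|_\D=\inf\{M>0: v\in M\,\overline{\mathrm{conv}}(\D\cap S_\X)\}\in[0,\infty],
\]
and the variation space is the set where it is finite.

\begin{defn}\label{def:reg}
Let $0<\varrho\le1$. We say that $u^*$ has regularity $\varrho$ if, for some $C$,
\[
\inf_{v\in\X}\big(\|u^*-v\|+t\|v\|_\D\big)\le Ct^\varrho\qquad(0<t\le1).
\]
\end{defn}

These are the interpolation classes commonly used in greedy approximation \cite{BCDD}. They do not change under equivalent norms.

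For a Hilbert space $\HH$ and $k\ge1$, let $\F_k(\HH)$ be the class of functionals
\[
\frac1{2k}\|\cdot\|^2+\Big(k-\frac1k\Big)\Psi,\qquad\text{with $\Psi$ convex and $\Psi'$ $1$-Lipschitz}.
\]
They satisfy (A)--(B), and \eqref{twosided} holds on all of $\HH$ with $\alpha=1/k$ and $L=k$. The next lemma is a local form of the standard inequality for smooth strongly convex functions \cite{THG}.

\begin{lem}\label{split}
Let $\X$ be a Hilbert space and $k>1$. Assume (A)--(B), and that \eqref{twosided} holds in a ball centred at $u^*$ with $\alpha=1/k$ and $L=k$. To each $u$ in a smaller ball one can assign vectors $y(u),z(u)$ and numbers $a(u),b(u)\ge0$ such that
\begin{gather*}
u-u^*=y+z,\qquad \E'(u)=ky+\frac zk,\\
\E(u)-\E(u^*)=\frac k2\|y\|^2+\frac1{2k}\|z\|^2+ka+\frac bk,
\end{gather*}
and $\ip{z(\tilde u)}{y(u)}\le a(\tilde u)+b(u)$ for all $u,\tilde u$ in that ball, with equality if $\tilde u=u$.
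\end{lem}

\begin{proof}
Define $\Psi$ by $\E(u^*+x)-\E(u^*)=\|x\|^2/(2k)+(k-1/k)\Psi(x)$. For $x=u-u^*$ put
\[
y=\Psi'(x),\quad z=x-y,\quad a=\Psi(x)-\tfrac12\|y\|^2,\quad b=\ip yz-a.
\]
The identities follow by substitution. Near $0$ we have $0\le\ip{\Psi'(x)-\Psi'(\tilde x)}{x-\tilde x}\le\|x-\tilde x\|^2$. If $x,\tilde x$ are small, then so is $w=\tilde x-(\tilde y-y)$, and
\[
\Psi(x)+\ip y{w-x}\le\Psi(w)\le\Psi(\tilde x)+\ip{\tilde y}{w-\tilde x}+\tfrac12\|w-\tilde x\|^2 .
\]
This rearranges to $\ip{\tilde z}{y}\le\tilde a+b$. Taking $x=0$ or $\tilde x=0$ gives $\tilde a\ge0$ and $b\ge0$.
\end{proof}

\section{Self-similar profiles in Hilbert spaces}\label{sec2}

This section defines and estimates $\beta(\kappa)$. A function $P:\R\to\R^{2\times2}$ is \emph{positive definite} if $P(-s)=P(s)^T$ and $\sum_{i,j}\xi_i^TP(s_j-s_i)\xi_j\ge0$ for all finite families $s_i\in\R$, $\xi_i\in\R^2$. By the Kolmogorov construction, this holds exactly when
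\[
P(s)=\begin{pmatrix}\ip y{U_sy}&\ip y{U_sz}\\ \ip z{U_sy}&\ip z{U_sz}\end{pmatrix}
\]
for two vectors $y,z$ and a one-parameter orthogonal group $(U_s)$ on a Hilbert space $\HH$. No continuity is assumed.

\begin{defn}\label{def:profile}
Let $\theta>0$ and $k\ge1$. A $\theta$-profile is a triple $(P,a,b)$, with $P$ positive definite and $a,b\ge0$, such that
\begin{equation}\label{P}
P_{21}(s)\le\psi(s):=ae^{\theta s/2}+be^{-\theta s/2}\quad(s\in\R),\qquad P_{21}(0)=a+b.
\end{equation}
Write $T_s=e^{-\theta s/2}U_s$, $x=y+z$, $g=ky+z/k$, and
\[
W=\frac k2\|y\|^2+\frac1{2k}\|z\|^2+ka+\frac bk,\qquad\Gamma(s)=\ip g{T_sx}.
\]
The slope of the profile is the least $\Lambda\in[0,\infty]$ such that
\begin{equation}\label{slope}
|\Gamma(s)|\le\Lambda e^s,\qquad|\Gamma(s)-\Gamma(s')|\le\Lambda|e^s-e^{s'}|\qquad(s,s'\in\R).
\end{equation}
The profile is admissible if $\Lambda\le1$. It is smooth if $P$ is $\mathcal C^1$ with compact support.
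\end{defn}

The $\theta$-profiles are closed under sums and multiplication by positive numbers, and $W$ and $\Gamma$ are linear in $(P,a,b)$. Note that
\begin{equation}\label{G0}
\Gamma(0)=k\|y\|^2+k^{-1}\|z\|^2+(k+k^{-1})(a+b).
\end{equation}
For a smooth profile, $P_{11}'(0)=P_{22}'(0)=0$, and \eqref{P} gives $P_{21}'(0)=-P_{12}'(0)=\theta(a-b)/2$. Hence
\begin{equation}\label{G1}
\Gamma'(0)=-\theta W .
\end{equation}
A profile describes a curve along which some energy decays exponentially.

\begin{lem}\label{realize}
For every $\theta$-profile there is $F\in\F_k(\HH)$ with $F\ge F(0)=0$ such that $F(T_sx)=We^{-\theta s}$ and $F'(T_sx)=T_sg$ for all $s$.
\end{lem}

\begin{proof}
Let $\Phi(v)=\sup_t\big(\ip{T_ty}v-be^{-\theta t}\big)$. This function is convex and lower semi-continuous, and $\Phi\ge\Phi(0)=0$. By \eqref{P}, the supremum at $v=T_sz$ is attained at $t=s$. So $\Phi(T_sz)=ae^{-\theta s}$ and $T_sy\in\partial\Phi(T_sz)$. The Moreau envelope $\Psi(v)=\min_w\big(\Phi(w)+\frac12\|v-w\|^2\big)$ is convex. Its gradient is $v$ minus the minimizer $w$, and is $1$-Lipschitz \cite[Chapter 12]{BC}. For $v=T_sx$ the minimizer is $T_sz$. Thus $\Psi(T_sx)=e^{-\theta s}(a+\frac12\|y\|^2)$ and $\Psi'(T_sx)=T_sy$. Take $F=\|\cdot\|^2/(2k)+(k-1/k)\Psi$.
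\end{proof}

\begin{defn}\label{def:beta}
Let $V(\theta,k)$ be the supremum of $W$ over all admissible $\theta$-profiles. We set
\[
\theta_k=\inf\{\theta>0:\ 2k\theta\,V(\theta,k)\ge1\},\qquad
\beta(\kappa)=\frac{\theta_{\sqrt\kappa}}{2+\theta_{\sqrt\kappa}} .
\]
\end{defn}

From \eqref{G0} and $\ip yz=a+b$ we obtain
\begin{equation}\label{sos}
\Gamma(0)-\Big(1+\frac1k\Big)W=\frac{k-1}2\Big\|y-\frac zk\Big\|^2+\Big(k+1-\frac1k-\frac1{k^2}\Big)b\ge0 .
\end{equation}
Admissible profiles have $\Gamma(0)\le1$. Therefore
\begin{equation}\label{Vbound}
V(\theta,k)\le\frac k{k+1},\qquad\theta_k\ge\theta_k^0:=\frac{k+1}{2k^2}.
\end{equation}
Two examples give bounds in the other direction.

\subsection{A profile for the quadratic energy}\label{ex1}
Let $\nu=1+\theta/2$. The function $e^{-\nu|s|}-\frac14e^{-3\nu|s|}$ has a positive Fourier transform, so it equals $\ip x{U_sx}$ for some $x$ and $(U_s)$. Put $y=x/(k+1)$, $z=ky$ and $a=b=\ip yz/2>0$. Then \eqref{P} follows from the Cauchy--Schwarz inequality. Also $g=x$ and $W=\|x\|^2/2=3/8$. With $q=e^{-(2+\theta)|s|}$,
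\[
e^{-s}\Gamma'(s)=
\begin{cases}
1-\frac14(3+\theta)q,& s<0,\\[2pt]
-(1+\theta)q+\frac14(3+2\theta)q^2,& s>0.
\end{cases}
\]
Since $\Gamma(-\infty)=0$, the slope is finite for every $\theta$. The second line lies between $-(1+\theta)^2/(3+2\theta)$ and $0$, so the profile is admissible when $\theta\le\sqrt2$. The choice $\theta=4/(3k)$ gives
\begin{equation}\label{rough}
\theta_k\le\frac4{3k}<1+\frac1k .
\end{equation}

\subsection{A profile for large condition numbers}\label{ex2}
Let $k\ge2$ and $\theta=\theta_k^0+2/(7k^4)$, so that $1/2\le k\theta\le4/5$. On $L^2(\R)$ let $U_sf=f(\cdot-s)$. Put $\nu_\pm=1\pm\theta/2$ and $f_\pm(t)=\sqrt2\,e^{\nu_\pm t}\mathbf 1_{t<0}$. For $i,j\in\{+,-\}$,
\[
\ip{f_i}{T_sf_j}=\frac2{\nu_i+\nu_j}\cdot
\begin{cases}e^{(\nu_i-\theta/2)s},&s\le0,\\ e^{-(\nu_j+\theta/2)s},&s\ge0.\end{cases}
\]
Take
\[
y=\frac{f_+-f_-/k}{k-1/k},\qquad z=\frac{kf_--f_+}{k-1/k}.
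\]
Then $x=f_-$, $g=f_+$ and $\Gamma(s)=e^{-|s|}$, so \eqref{slope} holds with $\Lambda=1$. The function $R(s)=(k-1/k)^2\ip z{T_sy}$ is
\[
R(s)=\begin{cases}
(k-1/\nu_-)e^{(1-\theta)s}-(1/\nu_+-1/k)e^{s},&s\le0,\\
(k-1/\nu_+)e^{-(1+\theta)s}-(1/\nu_--1/k)e^{-s},&s\ge0.
\end{cases}
\]
Because
\[
(1-\theta)\Big(k-\frac1{\nu_-}\Big)\ge\frac35\Big(k-\frac54\Big)>1-\frac6{5k}\ge\frac1{\nu_+}-\frac1k,
\]
$R$ increases on $(-\infty,0]$ from $0$ to $R(0)>0$. For $s\ge0$ we have $R(s)\le e^{-s}R(0)$. Thus \eqref{P} holds with $a=\ip yz$ and $b=0$, and
\[
W=\frac k2\|x\|^2-\frac{k-1/k}2\|z\|^2=\frac k{k+1}\Big(1-\frac{\theta^2}{(4-\theta^2)(k-1)}\Big).
\]
Finally, $\theta^3/((4-\theta^2)(k-1))\le4/(15k^4)<\theta-\theta_k^0$, which gives $2k\theta W>1$. Hence
\begin{equation}\label{fine}
\theta_k\le\theta_k^0+\frac2{7k^4}\qquad(k\ge2).
\end{equation}

\subsection{The critical exponent}
To finish (S1) we need three properties of the extremal problem.

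\begin{prop}\label{Vprop}
Let $k\ge1$ and $\theta>0$.
\begin{enumerate}
\item[(a)] The supremum $V(\theta,k)$ is attained, and $V$ is upper semi-continuous in $(\theta,k)$.
\item[(b)] If $\theta<1+1/k$ and $\tilde\theta>\theta$, then $\tilde\theta\,V(\tilde\theta,k)>\theta\,V(\theta,k)$.
\item[(c)] If $\theta<1+1/k$, then $V(\theta,k)$ is also the supremum of $W$ over the smooth admissible $\theta$-profiles.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app}. By (a), the infimum defining $\theta_k$ is attained. Then \eqref{rough}, (b) and (c) give the next statement.

\begin{cor}\label{strict}
If $\theta_k<\theta<1+1/k$, there is a smooth admissible $\theta$-profile with $2k\theta W>1$.
\end{cor}

\begin{theorem}\label{th:beta}
The function $\beta$ is continuous on $[1,\infty)$, and
\[
\beta_0(\kappa):=\frac{1+\sqrt\kappa}{1+\sqrt\kappa+4\kappa}<\beta(\kappa)\le\frac2{2+3\sqrt\kappa}.
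\]
If $\kappa\ge4$, then also $\beta(\kappa)\le\beta_0(\kappa)+1/(7\kappa^2)$.
\end{theorem}

\begin{proof}
Proposition~\ref{Vprop}(a) and \eqref{Vbound} show that $k\mapsto\theta_k$ is lower semi-continuous. Now fix a profile as in Corollary~\ref{strict} and let $k$ vary. Since $P$ is $\mathcal C^1$ with compact support, $W$ and $\Lambda$ are continuous in $k$. So $2k\theta W>\Lambda$ persists nearby, and $\theta_k$ is upper semi-continuous.

The upper bounds follow from \eqref{rough} and \eqref{fine}, because $\theta\mapsto\theta/(2+\theta)$ is increasing and $\frac12$-Lipschitz on $[0,\infty)$. By \eqref{Vbound}, it remains to exclude $\theta_k=\theta_k^0$. In that case some admissible $\theta_k$-profile would have $W=k/(k+1)$. By \eqref{sos}, $\Gamma(0)=1$, and either $k=1$ or $z=ky$. In both cases $g=x$. Now \eqref{slope} forces $\Gamma(s)=e^s$ for $s\le0$. Since $g=x$, we get $\Gamma(s)=e^{-\theta_ks}\Gamma(-s)=e^{-(1+\theta_k)s}$ for $s\ge0$. This violates \eqref{slope} just to the right of $0$.
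\end{proof}

\section{The rate of greedy sequences}\label{sec3}

\begin{defn}
Let $\D$ be a cone. A greedy sequence for $\E$ over $\D$ is a sequence $\{u_m\}_{m\ge0}$ such that $u_0=0$ and $u_m$ minimizes $\E$ on $u_{m-1}+\D$ for each $m\ge1$.
\end{defn}

Under (A)--(B), greedy sequences exist for every radial dictionary, by coercivity and weak lower semi-continuity.

\begin{remark}\label{rem:false}
Let $\D$ be the union of the coordinate axes of $\ell_2$, with unit vectors $\be_j$. Let $0<\varrho<1$, $u^*=\sum_jj^{-(1+\varrho)/2}\be_j$ and $\E(u)=\frac12\|u-u^*\|^2$. Then $u_m$ is the $m$th partial sum, and $\E(u_m)-\E(u^*)\asymp m^{-\varrho}$. Moreover $\|u_m\|_\D=O(m^{(1-\varrho)/2})$, and the choice $m=\lceil t^{-2}\rceil$ shows that $u^*$ has regularity $\varrho$.

Thus the rate $O(m^{-1})$ stated in \cite{BF} fails. Its proof uses the bound $\mu\ip{\E'(u_m)}{w}\le\mu\|\E'(u_m)\|_*$, for a unit vector $w$, with a negative value of $\mu$.
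\end{remark}

We have two main results. The first one gives the rate.

\begin{theorem}\label{th:upper}
Let $\X$ be a reflexive Banach space and let $\D\subset\X$ be a cone, for instance a universal dictionary. Assume that $\E$ satisfies (A)--(B), that $\kappa(\E)\le\kappa$, and that $u^*$ has regularity $\varrho\in(0,1]$. Then every greedy sequence satisfies
\[
\E(u_m)-\E(u^*)=O(m^{-\beta}),\qquad\|u_m-u^*\|=O(m^{-\beta/2})
\]
for all $0<\beta<\min\{\varrho,\beta(\kappa)\}$.
\end{theorem}

Remark~\ref{rem:false} shows that the exponent cannot exceed $\varrho$ when $\varrho<1$. The second result shows that it cannot exceed $\beta(\kappa)$.

\begin{theorem}\label{th:lower}
Let $\kappa\ge1$ and $\beta>\beta(\kappa)$. There are a Hilbert space $\X$, a universal dictionary $\D$ and a functional $\E$ satisfying (A)--(B) with the following properties. Inequality \eqref{twosided} holds on all of $\X$ with $L/\alpha=\kappa$, the minimizer $u^*$ is a sum of two elements of $\D$, the greedy sequence is unique, and for some $c>0$
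\[
\E(u_m)-\E(u^*)\ge c\,m^{-\beta}\qquad(m\ge1).
\]
\end{theorem}

In particular, $\beta(\kappa)$ is non-increasing. To identify $\beta(1)$, let $\theta_*=1.152\ldots$ be the root larger than $1$ of
\[
(1+\theta)^{\frac1{2+\theta}}\Big(1+\frac1{1+\theta}\Big)=1+\frac1\theta,
\]
and put $\beta_*=\theta_*/(2+\theta_*)=0.365\ldots$. Consider $\E(u)=\frac12\|u-u^*\|^2$ on a Hilbert space, with $\|u^*\|_\D<\infty$. Sil'nichenko \cite{Sil} proved that $\E(u_m)=O(m^{-\beta})$ for every dictionary and every $\beta<\beta_*$. By \cite[Theorem 1]{KS}, for every $\beta>\beta_*$ there is such an example with $\E(u_m)\ge cm^{-\beta}$.

\begin{cor}\label{cor:C2}
We have $\beta(1)=\beta_*$. Consequently, if $\E$ satisfies (A)--(B), is $\mathcal C^2$ near $u^*$, and $\|u^*\|_\D<\infty$, then every greedy sequence satisfies $\E(u_m)-\E(u^*)=O(m^{-\beta})$ for all $\beta<\beta_*$. No exponent above $\beta_*$ is valid for this class.
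\end{cor}

\begin{proof}
Theorem~\ref{th:upper}, applied to the examples of \cite{KS}, gives $\beta(1)\le\beta_*$. For $\kappa=1$, the energy constructed below for Theorem~\ref{th:lower} is $\frac12\|u-u^*\|^2$, so \cite{Sil} gives $\beta(1)\ge\beta_*$. Now use Remark~\ref{rem:C2}.
\end{proof}

To prove Theorem~\ref{th:upper} we measure time by the length of the greedy path, following DeVore and Temlyakov \cite{DT}. Put
\begin{gather*}
\lambda_m=\E(u_m)-\E(u^*),\qquad r_m=\sup_{w\in\D\cap S_\X}|\ip{\E'(u_m)}w|,\\
c_m=\|u_{m+1}-u_m\|,\qquad B_m=1+\sum_{j<m}c_j .
\end{gather*}
The next proposition adapts their argument. It is proved in Appendix~\ref{app}.

\begin{prop}\label{basic}
Assume (A)--(B), let $u^*$ have regularity $\varrho<1$, and put $\gamma=2\varrho/(1-\varrho)$. Every greedy sequence has the following properties.
\begin{enumerate}
\item[(a)] If \eqref{twosided} holds on $\{u:\E(u)\le\E(u_m)\}$, then $r_mc_m\le2\sqrt{L/\alpha}\,(\lambda_m-\lambda_{m+1})$.
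\item[(b)] $|\ip{\E'(u_m)}{u^*}|\le C\lambda_m^{(1-\varrho)/2}r_m^\varrho$, with $C$ independent of $m$.
\item[(c)] If $0<\vartheta\le\gamma$ and $\lambda_mB_m^\vartheta$ is bounded, then $\lambda_m=O(m^{-\vartheta/(2+\vartheta)})$.
\item[(d)] $\lambda_mB_m^\vartheta$ is bounded for some $\vartheta\in(0,\gamma]$. In particular, $u_m\to u^*$.
\end{enumerate}
\end{prop}

\subsection*{Proof of Theorem~\ref{th:upper}}
We may assume $\beta<\varrho<1$. Put $\vartheta=2\beta/(1-\beta)$, so that $\vartheta<\min\{\gamma,\theta_{\sqrt\kappa}\}$. By Theorem~\ref{th:beta} there is $k>\sqrt\kappa$ with $\vartheta<\theta_k$. Choose and scale an equivalent Hilbert norm so that \eqref{twosided} holds near $u^*$ with $\alpha=1/k$ and $L=k$. All quantities below refer to this norm. By Proposition~\ref{basic}(c), it suffices to bound $\lambda_mB_m^\vartheta$, so we may assume $B_m\to\infty$.

\smallskip\noindent\emph{Step 1: a continuous time variable.}
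By Proposition~\ref{basic}(d), there is $m_0$ such that $\{\E\le\E(u_{m_0})\}$ lies in the smaller ball of Lemma~\ref{split}. For $m\ge m_0$ let $y_m,z_m,a_m,b_m$ be the data assigned to $u_m$, and put $x_m=u_m-u^*$, $g_m=\E'(u_m)$ and $t_m=\log B_m$. To any sequence $(f_m)$ we associate the step function
\[
f(t)=f_m\quad(t_m\le t<t_{m+1},\ m\ge m_0),\qquad f(t)=0\quad(t<t_{m_0}).
\]
By Lemma~\ref{split}, the functions $\|y\|^2,\|z\|^2,a,b$ are at most $2k\lambda$, and
\begin{equation}\label{fenchel}
\ip{z(t)}{y(t+s)}\le a(t)+b(t+s),\qquad\text{with equality for }s=0 .
\end{equation}
We have $\|u_n-u_{n'}\|_\D\le|B_n-B_{n'}|$ and $\|u_n\|_\D\le B_n$. Also $B(t)-e^t$ is bounded, because $(c_m)$ is bounded. Hence
\begin{equation}\label{lip}
|\ip{g(t)}{x(t+s)-x(t+s')}|\le r(t)e^t|e^s-e^{s'}|+Cr(t)+|\ip{g(t)}{u^*}|
\end{equation}
for all $s,s',t$. This includes $s'=-\infty$, with $x(-\infty)=0$.

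Let
\[
\theta=\sup\Big\{\tau:\int_\R e^{\tau t}\lambda(t)\,dt<\infty\Big\},
\]
which is positive by Proposition~\ref{basic}(d). If $\theta>\vartheta$ we are done, since
\[
\frac{\lambda_m(B_m^\vartheta-B_{m_0}^\vartheta)}\vartheta\le\int_\R e^{\vartheta t}\lambda(t)\,dt<\infty .
\]
It is therefore enough to show that $\theta<\gamma$ implies $\theta\ge\theta_k$. Assume $\theta<\gamma$.

\smallskip\noindent\emph{Step 2: averages over scales.}
We use weights that slightly perturb the critical exponential, a device familiar from Patterson's construction \cite{Pat}. Take $\varepsilon_j\to0$ with $0<\varepsilon_j<\min\{\theta,(\gamma-\theta)/2\}$, and set
\begin{gather*}
w_j(t)=\exp\big(\theta t+\varepsilon_j(\tau_j-|t-\tau_j|)\big),\\
Z_j=\int_\R w_j\lambda,\qquad M_j[f]=\frac1{Z_j}\int_\R w_jf .
\end{gather*}
By the definition of $\theta$, each $Z_j$ is finite, and we can choose $\tau_j$ so large that $Z_j\ge j$. The weights satisfy
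\begin{gather}
w_j(t)\le e^{(\theta+\varepsilon_j)t},\qquad 0<w_j'\le(\theta+\varepsilon_j)w_j\ \text{ a.e.},\notag\\
e^{-\varepsilon_j|s|}\le\frac{w_j(t+s)}{e^{\theta s}w_j(t)}\le e^{\varepsilon_j|s|}.\label{shift}
\end{gather}
Proposition~\ref{basic}(a) and Tonelli's theorem give
\begin{align*}
\int_\R w_j(t)r(t)e^t\,dt&\le\sum_{m\ge m_0}r_mc_m\,w_j(t_{m+1})
\le2k\sum_{m\ge m_0}(\lambda_m-\lambda_{m+1})w_j(t_{m+1})\\
&=2k\Big(\lambda_{m_0}w_j(t_{m_0})+\int_\R w_j'\lambda\Big).
\end{align*}
Consequently
\begin{equation}\label{mainterm}
\limsup_{j\to\infty}M_j[r(t)e^t]\le2k\theta .
\end{equation}

The last two terms in \eqref{lip} have averages tending to $0$. For the first one, $M_j[r]\le e^{-T}M_j[r(t)e^t]+C_T/Z_j$ for every $T$. For the second one, Proposition~\ref{basic}(b) and H\"older's inequality give
\[
M_j\big[|\ip{g(t)}{u^*}|\big]\le C\,M_j[\lambda]^{\frac{1-\varrho}2}\,M_j[e^{-\gamma t}\mathbf 1_{t\ge0}]^{\frac{1-\varrho}2}\,M_j[r(t)e^t]^\varrho .
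\]
Here $M_j[\lambda]=1$, and $M_j[e^{-\gamma t}\mathbf 1_{t\ge0}]=O(1/Z_j)$ by the choice of $\varepsilon_j$.

\smallskip\noindent\emph{Step 3: the limit profile.}
Let $P^j$ be the positive definite function generated by the translations $f\mapsto f(\cdot+s)$ on $L^2(\R;\X)$ and the two vectors $\sqrt{w_j/Z_j}\,y$ and $\sqrt{w_j/Z_j}\,z$. Its entries are bounded by $2k$. By \eqref{shift} and the Cauchy--Schwarz inequality, for each fixed $s$,
\[
e^{-\theta s/2}P^j_{21}(s)=M_j[\ip{z(t)}{y(t+s)}]+o(1),
\]
and likewise for the other entries. Also $M_j[b(t+s)]=e^{-\theta s}M_j[b]+o(1)$.

Take pointwise limits of $P^j$, $M_j[a]$ and $M_j[b]$ along a free ultrafilter. Positive definiteness is preserved, and \eqref{fenchel} gives \eqref{P}. So the limit is a $\theta$-profile. It has $W=1$, by Lemma~\ref{split} and $M_j[\lambda]=1$. By \eqref{lip} and Step 2, its slope is at most $2k\theta$. Dividing the profile by $2k\theta$ we get $V(\theta,k)\ge1/(2k\theta)$, and hence $\theta\ge\theta_k$. This proves the energy estimate, and the norm estimate follows from (B). \qed

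\subsection*{Proof of Theorem~\ref{th:lower}}
Put $k=\sqrt\kappa$. Choose $\theta\in(\theta_k,1+1/k)$ with $\theta/(2+\theta)<\beta$. Take a profile from Corollary~\ref{strict} and its functional $F\in\F_k(\HH)$ from Lemma~\ref{realize}. Put
\[
\omega=\frac1{2k\theta W}<1,\qquad\sigma=\frac1{2+\theta},\qquad k_N=\frac1k+\Big(k-\frac1k\Big)\Big(1-\frac1N\Big).
\]
Fix an integer $N$ with $\omega^2k<k_N$, taking $N=1$ if $k=1$ and $N\ge2$ otherwise.

The greedy sequence will follow the curve $T_sx$. We add a second component of negligible energy. Its curvature is $1/k$ along the intended step and close to $k$ along steps belonging to distant times.

\smallskip\noindent\emph{Step 1: sampling the curve.}
Let $x_m=T_{\sigma\log m}\,x$, $g_m=F'(x_m)$ and $\Delta_j=x_j-x_{j-1}$. Since $\theta\sigma=1-2\sigma$,
\begin{equation}\label{gram}
\ip{g_m}{x_j}=m^{2\sigma-1}\,\Gamma\big(\sigma\log(j/m)\big).
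\end{equation}
By \eqref{G1}, for large $m$ we can define $h_m>0$ by
\begin{equation}\label{hm}
h_m^2=-k\ip{g_m}{\Delta_m},\qquad\text{and then}\qquad h_m^2\sim\frac\sigma{2\omega}\,m^{2\sigma-2}.
\end{equation}
We start at a large index $n$. In the rest of the proof, $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $m\ge n$ and $j>n$. From \eqref{gram}, the continuity of $\Gamma'$ and admissibility,
\begin{align}
\ip{g_m}{\Delta_j}&=-(1+o(1))\,h_m^2/k&&\text{if }|j-m|<2N,\label{near}\\
|\ip{g_m}{\Delta_j}|&\le m^{\sigma-1}\big(j^\sigma-(j-1)^\sigma\big)=(2\omega+o(1))\,h_mh_j&&\text{for all }j.\label{far}
\end{align}
In particular, $\|\Delta_j\|^2\le k\ip{g_j-g_{j-1}}{\Delta_j}=o(1)h_j^2$.

\smallskip\noindent\emph{Step 2: the energy and the dictionary.}
In $\ell_2$ put
\[
\xi_m=\sum_{m-N<i\le m}h_i\be_i\quad(m\ge n),\qquad\zeta_j=\xi_j-\xi_{j-1}=h_j\be_j-h_{j-N}\be_{j-N}\quad(j>n).
\]
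Let $K$ be the closed convex hull of $0$ and the vectors $\xi_m$. On $\ell_2\oplus\HH\oplus\R$ define
\[
J(\xi,v,\tau)=\frac1{2k}\|\xi\|^2+\frac{k-1/k}2\dist(\xi,K)^2+F(v)+\frac{\tau^2}2 .
\]
Then $J$ belongs to $\F_k$ and $J\ge J(0)=0$. For a small $\varepsilon>0$, to be fixed after $n$, put
\[
v_m=(\xi_m,x_m,0),\qquad w_j=v_j-v_{j-1},\qquad w_\pm=\varepsilon v_n\pm(0,0,1).
\]
Let $\D$ be the union of the lines spanned by $w_+$, $w_-$ and the $w_j$, $j>n$. As in \cite{LT,KS}, the extra atoms serve only to make the solution sparse. Let $\X$ be the closed span of $\D$ and $\E(u)=J(v_n+u)$ for $u\in\X$. This energy satisfies (A)--(B) and \eqref{twosided} with $\alpha=1/k$, $L=k$. Its minimizer is $u^*=-v_n=-(w_++w_-)/(2\varepsilon)$.

By Step 1, $w_j/\|w_j\|$ tends weakly to $0$. So a bounded sequence in $\D$ has a subsequence that lies on one line or tends weakly to $0$. Thus $\D$ is a universal dictionary of $\X$.

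We claim that, for all $m\ge n$, the only minimizer of $J$ on $v_m+\D$ is $v_{m+1}$. The theorem follows from this, since then $u_m=v_{n+m}-v_n$ and
\[
\E(u_m)-\E(u^*)\ge F(x_{n+m})=W(n+m)^{-\theta/(2+\theta)} .
\]

\smallskip\noindent\emph{Step 3: the intended step.}
Fix $m\ge n$, and call $J(v_m)-\min_tJ(v_m+tw)$ the \emph{gain} of $w$. We have $J'(v_i)=(\xi_i/k,g_i,0)$ for all $i\ge n$, so \eqref{hm} gives $\ip{J'(v_{m+1})}{w_{m+1}}=0$. Hence $v_{m+1}$ is the unique minimizer on the line $v_m+\R w_{m+1}$, and the gain of $w_{m+1}$ is at least
\begin{equation}\label{gain}
\frac{\|\zeta_{m+1}\|^2}{2k}=(1+o(1))\frac{h_m^2}k .
\end{equation}

\smallskip\noindent\emph{Step 4: the other lines.}
Put $p_j=\ip{\xi_m}{\zeta_j}/k+\ip{g_m}{\Delta_j}$. By the convexity of $F$,
\begin{equation}\label{line}
J(v_m+tw_j)-J(v_m)\ge tp_j+\frac{t^2}{2k}\|\zeta_j\|^2+\frac{k-1/k}2\dist(\xi_m+t\zeta_j,K)^2 .
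\end{equation}
Here $\|\zeta_j\|^2=(2+o(1))h_j^2$. The product $\ip{\xi_m}{\zeta_j}$ equals $h_j^2$ if $m-N<j\le m$, equals $-h_{j-N}^2$ if $m<j\le m+N$, and is zero otherwise. If $f\ne0$ and $\ip f{\xi_i}\le0$ for all $i\ge n$, then
\begin{equation}\label{test}
\dist(\xi,K)\ge\ip f\xi/\|f\|\qquad(\xi\in\ell_2).
\end{equation}
Write $\be_i^*=\be_i/h_i$. There are four cases.

(i) \emph{$|j-m|<2N$ and $j\notin(m,m+N]$.} By \eqref{near}, $|p_j|\le(1+o(1))h_m^2/k$. Dropping the distance in \eqref{line}, we see that the gain is at most $(\frac14+o(1))h_m^2/k$.

(ii) \emph{$m+2\le j\le m+N$.} This occurs only when $N\ge2$, and so $k>1$. Now $p_j=-(2+o(1))h_m^2/k$, and only $t>0$ can decrease $J$. Take $f=\be_j^*-\be_{j-1}^*-\be_{j+1}^*$. A block of $N$ consecutive indices containing $j$ also contains $j-1$ or $j+1$, so \eqref{test} applies. As $\ip f{\xi_m+t\zeta_j}=t$, the squared distance in \eqref{line} is at least $(\frac13+o(1))t^2h_m^2$. The gain is therefore at most
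\[
\Big(\frac6{k^2+5}+o(1)\Big)\frac{h_m^2}k .
\]

(iii) \emph{$|j-m|\ge2N$.} By \eqref{far}, $|p_j|\le(2\omega+o(1))h_mh_j$. Suppose first that $N\ge2$. Write $t\zeta_j=|t|(h_l\be_l-h_{l'}\be_{l'})$ with $\{l,l'\}=\{j,j-N\}$, and take
\[
f=\be_l^*-\be_{l'}^*-\frac1{N-1}\sum_{0<|i-l|<N}\be_i^* .
\]
A block containing $l$ contains $N-1$ indices of the last sum, so \eqref{test} applies. The supports of $f$ and $\xi_m$ are disjoint. Hence $\ip f{\xi_m+t\zeta_j}=2|t|$, while $\|f\|^2=(1+o(1))\frac{2N}{N-1}h_j^{-2}$. Thus
\[
\dist(\xi_m+t\zeta_j,K)^2\ge(2+o(1))(1-1/N)\,t^2h_j^2 ,
\]
and this is trivially true for $N=1$. The right side of \eqref{line} is then at least $tp_j+(k_N+o(1))t^2h_j^2$. So the gain is at most
\[
\Big(\frac{\omega^2k}{k_N}+o(1)\Big)\frac{h_m^2}k .
\]

In (i)--(iii) the constants in front of $h_m^2/k$ are smaller than $1$. Fix $n$ so large that, for every $m\ge n$, these gains are all smaller than \eqref{gain}, and \eqref{gain} is at least $h_m^2/(2k)$.

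(iv) \emph{The atoms $w_\pm$.} We have $\ip{\xi_m}{\xi_n}=0$ for $m\ge n+N$, and $|\ip{g_m}{x_n}|\le n^\sigma m^{\sigma-1}$ by \eqref{gram} and \eqref{slope}. Hence $|\ip{J'(v_m)}{w_\pm}|\le\varepsilon C_nh_m$ for all $m\ge n$. Because of the term $\tau^2/2$ in $J$, the gain of $w_\pm$ is at most $\varepsilon^2C_n^2h_m^2/2$. This is smaller than $h_m^2/(2k)$ if $\varepsilon$ is small. The claim and the theorem follow. \qed

\section{Conclusions and final remarks}\label{sec4}

Under (A)--(B), the worst-case exponent of the greedy algorithm is $\min\{\varrho,\beta(\kappa)\}$. Additional regularity of the solution improves the guaranteed rate up to $\varrho=\beta(\kappa)$, and no further. For $\mathcal C^2$ energies this threshold is $0.365\ldots$, whatever the constants in (A)--(B). When the derivative is only Lipschitz, the condition number enters the exponent, and $\beta(\kappa)\sim1/(4\sqrt\kappa)$ as $\kappa\to\infty$. For instance, Theorem~\ref{th:beta} gives $0.02676<\beta(100)<0.02678$. In particular, no positive exponent is valid for all energies satisfying (A)--(B), even for two-term solutions.

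Some questions remain open. We have no closed formula for $\beta(\kappa)$ when $\kappa>1$, and we do not decide whether the rate holds at the critical exponent itself. Theorem~\ref{th:upper} applies to tensor and neural network dictionaries whenever the greedy steps exist and the solution has the required regularity. Theorem~\ref{th:lower} uses a dictionary built for the purpose, so those particular dictionaries may do better. Finally, by Lemma~\ref{hilbert}, no energy on $W_0^{1,p}(\Omega)$ with $p\ne2$ satisfies (A)--(B). The $p$-Laplacian therefore lies outside this framework.

\appendix

\section{Proofs of Propositions~\ref{Vprop} and~\ref{basic}}\label{app}

We begin with a regularity property of profiles.

\begin{lem}\label{cont}
If a profile has finite slope, then $P$ is continuous and $P(s)-P(0)=O(|s|)$.
\end{lem}

\begin{proof}
Applying \eqref{P} at $s$ and at $-s$ gives $\ip{T_sz-z}{T_sy-y}\ge0$. Hence, as $s\to0$,
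\begin{align*}
k\|T_sy-y\|^2+k^{-1}\|T_sz-z\|^2&\le\ip{T_sg-g}{T_sx-x}\\
&=\Gamma(0)-\Gamma(s)+e^{-\theta s}\big(\Gamma(0)-\Gamma(-s)\big)=O(|s|).
\end{align*}
So $\|U_sy-y\|^2$ and $\|U_sz-z\|^2$ are $O(|s|)$. This gives the continuity of $P$ and the bound for its diagonal entries. The two numbers $P_{21}(\pm s)-P_{21}(0)$ are bounded above by $C|s|$, by \eqref{P}. Their sum is $-\ip{U_sz-z}{U_sy-y}=O(|s|)$. Therefore each of them is $O(|s|)$.
\end{proof}

\subsection*{Proof of Proposition~\ref{Vprop}}
\textbf{(a)} Let $(\theta^j,k^j)\to(\theta,k)$, and take admissible profiles for these parameters whose values $W$ converge. By \eqref{Vbound}, the triples $(P,a,b)$ are uniformly bounded. Their pointwise limit along a free ultrafilter is an admissible profile for $(\theta,k)$, with the limiting value of $W$. Both assertions follow.

\smallskip
\textbf{(b)} Take a maximizing profile. It has $W>0$ by Section~\ref{ex1}. Write $\tilde\theta=\mu\theta+2(\mu-1)$ with $\mu>1$. Put $\tilde P(s)=P(\mu s)$, and define $\tilde a,\tilde b$ by
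\[
\tilde a+\tilde b=a+b,\qquad\tilde\theta(\tilde a-\tilde b)=\mu\theta(a-b).
\]
Since $\tilde\theta>\mu\theta$, both numbers are non-negative. The function
\[
d(s)=\tilde ae^{\tilde\theta s/2}+\tilde be^{-\tilde\theta s/2}-\psi(\mu s)
\]
satisfies $d(0)=d'(0)=0$ and $d''-(\tilde\theta/2)^2d\ge0$. Variation of constants gives $d\ge0$ on $\R$. So $(\tilde P,\tilde a,\tilde b)$ is a $\tilde\theta$-profile. It has $\tilde\Gamma(s)=e^{(1-\mu)s}\Gamma(\mu s)$, and hence slope at most $2\mu-1$. Furthermore,
\[
\tilde\theta\,\tilde W=\tilde\theta\,W-(\mu-1)(k-1/k)(a-b).
\]
Now $W\ge\|y\|\|z\|+ka\ge(k+1)a$, so $(k-1/k)(a-b)\le(1-1/k)W$. As $\theta<1+1/k$,
\[
\tilde\theta\,\tilde W\ge\big(\theta+(\mu-1)(\theta+1+1/k)\big)W>(2\mu-1)\,\theta W .
\]
Dividing the new profile by $2\mu-1$ proves (b).

\smallskip
\textbf{(c)} Fix an admissible profile and $\eta>0$. After a convex combination with a small multiple of the profile in Section~\ref{ex1}, which changes $W$ arbitrarily little, we may assume $\psi>0$. By \eqref{Vbound}, $\theta W<1$. We modify the profile four times.

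\emph{Truncation.} Multiply $P$ by the positive definite function $\chi(s)=(1-|s|/M)_+$. The product is positive definite, and $a,b,W$ do not change. The slope becomes at most $1+1/M$, which is less than $1+\eta$ for large $M$. Now $P$ has compact support and $P_{21}(s)\le e^{-|s|/M}\psi(s)$.

\emph{Averaging of dilations.} Replace $P(s)$ by $\varepsilon^{-1}\int_1^{1+\varepsilon}P(\mu s)\,d\mu$. Again $a,b,W$ do not change. We have $\psi(\mu s)\le e^{\theta\varepsilon|s|/2}\psi(s)$, so for $\theta\varepsilon\le1/M$ the new function satisfies
\begin{equation}\label{peak}
P_{21}(s)\le e^{-|s|/(2M)}\psi(s).
\end{equation}
The new $\Gamma$ is an average of the functions $e^{\theta(\mu-1)s/2}\Gamma(\mu s)$, which vanish outside $[-M,M]$. So the slope stays below $1+\eta$ for small $\varepsilon$. The new $P(s)-P(0)$ equals $(\varepsilon s)^{-1}\int_s^{(1+\varepsilon)s}(P(t)-P(0))\,dt$, with the old $P$ under the integral. Differentiating and using Lemma~\ref{cont}, we find that the new $P$ is $\mathcal C^1$ on $\R\setminus\{0\}$ with bounded derivative.

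\emph{Convolution and shift.} Let $y,z,(U_s)$ represent the current $P$, and put $y_\delta=\delta^{-1}\int_0^\delta U_ty\,dt$ and $z_\delta=\delta^{-1}\int_0^\delta U_tz\,dt$. These vectors generate $P*\phi_\delta$, where $\phi_\delta$ is the triangular probability density on $[-\delta,\delta]$. Let $q_\delta$ be the maximum of $(P_{21}*\phi_\delta)/\psi$, attained at $\tau_\delta$. This quotient converges uniformly to $P_{21}/\psi$ as $\delta\to0$. By \eqref{peak}, $q_\delta\to1$ and $\tau_\delta\to0$. The vectors $U_{\tau_\delta}y_\delta$ and $z_\delta$, with the numbers
\[
a_\delta=q_\delta ae^{\theta\tau_\delta/2},\qquad b_\delta=q_\delta be^{-\theta\tau_\delta/2},
\]
satisfy \eqref{P}. They define a smooth profile with $W_\delta\to W$. The entries of its matrix are those of $P*\phi_\delta$, translated by $0$ or $\pm\tau_\delta$. So, for small $\delta$, the functions $\Gamma_\delta$ are supported in a fixed compact set and $|\Gamma_\delta'(s)|\le Ce^s$, with $C$ independent of $\delta$. Moreover, $\Gamma_\delta'\to\Gamma'$ uniformly outside every neighbourhood of $0$.

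\emph{Averaging of scales.} Let $S_\delta=\{s:|\Gamma_\delta'(s)|>(1+\eta)e^s\}$. By the last statement, $S_\delta$ lies in any prescribed neighbourhood of $0$ once $\delta$ is small. On the other hand, \eqref{G1} gives $|\Gamma_\delta'(0)|=\theta W_\delta<1$ for small $\delta$, so $S_\delta$ avoids some neighbourhood of $0$. We can therefore choose $\delta_1,\dots,\delta_n$ successively so that the sets $S_{\delta_i}$ are disjoint and $W_{\delta_i}>W-\eta$. The mean of these $n$ profiles is smooth, has value larger than $W-\eta$, and has slope at most $1+\eta+C/n$. Divide it by this last number. Since $n$ is arbitrarily large and $\eta$ arbitrarily small, (c) follows. \qed

\subsection*{Proof of Proposition~\ref{basic}}
If $\lambda_m=0$, the sequence equals $u^*$ from that index on and all the estimates are trivial there. So we consider indices with $\lambda_m>0$. The letters $c,C$ denote positive constants independent of $m$.

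\smallskip
\textbf{(a)} Let $w\in\D\cap S_\X$ satisfy $\ip{\E'(u_m)}w=-r<0$, and let $t^*>0$ minimize $f(t)=\E(u_m+tw)$. On $[0,t^*]$ we stay in the sublevel set, so $f'(t)\le-r+Lt$. Hence $t^*\ge r/L$ and $f(0)-f(t^*)\ge r^2/(2L)$. Also $\ip{\E'(u_{m+1})}{u_{m+1}-u_m}=0$, because $\D$ is a union of lines. Together with the lower bound in \eqref{twosided}, these facts give
\begin{equation}\label{descent}
\lambda_m-\lambda_{m+1}\ge\frac{r_m^2}{2L},\qquad\lambda_m-\lambda_{m+1}\ge\frac\alpha2c_m^2 .
\end{equation}
Their geometric mean is (a).

\smallskip
\textbf{(b)} Put $g=\E'(u_m)$. For every $v$ in the variation space,
\[
|\ip g{u^*}|\le\|g\|_*\|u^*-v\|+r_m\|v\|_\D .
\]
Use Definition~\ref{def:reg} with $t=r_m/\|g\|_*\le1$, or with $t\to0$ if $r_m=0$. It gives $|\ip g{u^*}|\le C\|g\|_*^{1-\varrho}r_m^\varrho$. By (A) and (B), $\|g\|_*\le C\|u_m-u^*\|\le C\lambda_m^{1/2}$.

\smallskip
\textbf{(c)} Convexity and (b) give
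\[
\lambda_m\le\ip{\E'(u_m)}{u_m-u^*}\le r_mB_m+C\lambda_m^{(1-\varrho)/2}r_m^\varrho .
\]
One of the two terms is at least $\lambda_m/2$, so
\begin{equation}\label{rlower}
r_m\ge c\,\lambda_m\min\{B_m^{-1},\lambda_m^{1/\gamma}\}.
\end{equation}
Under the hypothesis of (c), the minimum is at least $c\lambda_m^{1/\vartheta}$. Put $p=1+2/\vartheta$. By \eqref{descent}, with the constants of $\{\E\le\E(0)\}$, we get $\lambda_m-\lambda_{m+1}\ge c\lambda_m^{p+1}$. The convexity of $t\mapsto t^{-p}$ then gives $\lambda_{m+1}^{-p}-\lambda_m^{-p}\ge cp$. Hence $\lambda_m=O(m^{-1/p})$.

\smallskip
\textbf{(d)} By (a) and \eqref{rlower}, there is $\vartheta\in(0,\gamma]$ such that $\lambda_{m+1}\le\lambda_m(1-\vartheta c_m/B_m)$ whenever $\lambda_m\ge B_m^{-\gamma}$. Since $(1-\vartheta t)(1+t)^\vartheta\le1$ for $t\ge0$, such indices satisfy
\[
\lambda_{m+1}B_{m+1}^\vartheta\le\lambda_mB_m^\vartheta .
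\]
For the other indices, $\lambda_{m+1}B_{m+1}^\vartheta\le(B_{m+1}/B_m)^\vartheta\le(1+c_m)^\vartheta$, which is bounded by \eqref{descent}. By induction, $\lambda_mB_m^\vartheta$ is bounded. Then (c) and (B) give $u_m\to u^*$. \qed

\begin{thebibliography}{99}

\bibitem{BCDD} A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, \emph{Approximation and learning by greedy algorithms}, Ann. Statist. \textbf{36} (2008), 64--94.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BBF} M. Berasategui, P. M. Bern\'a and A. Falc\'o, \emph{Dictionary-restricted first-order descent methods: bounds and convergence rates}, arXiv:2603.12209.

\bibitem{BF} P. M. Bern\'a and A. Falc\'o, \emph{Universality for non-linear convex variational problems}, arXiv:2208.12549.

\bibitem{BRZ} P. J. Bickel, Y. Ritov and A. Zakai, \emph{Some theory for generalized boosting algorithms}, J. Mach. Learn. Res. \textbf{7} (2006), 705--732.

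\bibitem{CEL} E. Canc\`es, V. Ehrlacher and T. Leli\`evre, \emph{Convergence of a greedy algorithm for high-dimensional convex nonlinear problems}, Math. Models Methods Appl. Sci. \textbf{21} (2011), 2433--2467.

\bibitem{DT} R. A. DeVore and V. N. Temlyakov, \emph{Some remarks on greedy algorithms}, Adv. Comput. Math. \textbf{5} (1996), 173--187.

\bibitem{FN} A. Falc\'o and A. Nouy, \emph{Proper generalized decomposition for nonlinear convex problems in tensor Banach spaces}, Numer. Math. \textbf{121} (2012), 503--530.

\bibitem{GP} Z. Gao and G. Petrova, \emph{Rescaled pure greedy algorithm for convex optimization}, arXiv:1505.03606.

\bibitem{KS} J. M. Klusowski and J. W. Siegel, \emph{Sharp convergence rates for matching pursuit}, arXiv:2307.07679.

\bibitem{KT} S. V. Konyagin and V. N. Temlyakov, \emph{Rate of convergence of pure greedy algorithm}, East J. Approx. \textbf{5} (1999), 493--499.

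\bibitem{LZ} Y. Li and G. Zhang, \emph{Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces}, arXiv:2612.28766.

\bibitem{Liv1} E. D. Livshits, \emph{Rate of convergence of pure greedy algorithms}, Math. Notes \textbf{76} (2004), 497--510.

\bibitem{Liv2} E. D. Livshits, \emph{Lower bounds for the rate of convergence of greedy algorithms}, Izv. Math. \textbf{73} (2009), 1197--1215.

\bibitem{LT} E. D. Livshits and V. N. Temlyakov, \emph{Two lower estimates in greedy approximation}, Constr. Approx. \textbf{19} (2003), 509--523.

\bibitem{Pat} S. J. Patterson, \emph{The limit set of a Fuchsian group}, Acta Math. \textbf{136} (1976), 241--273.

\bibitem{PS} S. Pokutta and B. Stellato, \emph{The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization}, arXiv:2610.15125.

\bibitem{Sil} A. V. Sil'nichenko, \emph{Rate of convergence of greedy algorithms}, Math. Notes \textbf{76} (2004), 582--586.

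\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program. \textbf{161} (2017), 307--345.

\bibitem{T1} V. N. Temlyakov, \emph{Greedy approximation in convex optimization}, arXiv:1206.0392.

\bibitem{T2} V. N. Temlyakov, \emph{Greedy expansions in convex optimization}, arXiv:1206.0393.

\end{thebibliography}

\end{document}
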